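# On the Privacy Cost of Federated Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted curator can release an exact sample from a strongly log-concave posterior and obtain differential privacy for free. We show that this fails when the data are split among $N\ge2$ clients who do not trust the server, and we determine the loss. Let $m$ be the strong convexity, $\Delta$ the gradient sensitivity of a record, and $s=m\varepsilon^2/(N\Delta^2\log(1/\delta))$. In high dimension $d$ and for small $\delta$, the least squared 2-Wasserstein error of an $(\varepsilon,\delta)$-private protocol is
$$\frac{d/m}{e^{\Theta(s)}-1}.$$
The lower bound allows unlimited interaction, communication and computation. Federated averaging Langevin dynamics with a cooling schedule attains it. In total variation, accuracy $\alpha$ costs $s=\Theta(\log(d/\alpha))$. For smooth record losses, we attain this budget with a number of rounds that is polylogarithmic in $1/\alpha$ and scales as the square root of the condition number.

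## 1 Introduction

Bayesian federated learning asks several clients to sample from the posterior of their pooled data while keeping their records private. Sampling seems well suited to this, because one draw from a strongly log-concave posterior is already differentially private (Minami et al., 2016; Gopi et al., 2022).

The federated averaging Langevin dynamics (FA-LD) of Deng et al. (2021) brings the idea to distributed data. The noise that a client injects to explore the posterior also masks its messages. However, the privacy bound grows with the running time, and accuracy requires a long run. Deng et al. therefore report trade-offs among privacy, accuracy and communication.

Those trade-offs compare upper bounds for one algorithm. They do not exclude a better protocol that samples exactly on a fixed privacy budget, as a curator does. The usual privacy lower bounds do not exclude it either: they force the output to be noisy, and a posterior sample is meant to be noisy. This leaves a basic question.

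> *Must a federated sampler give up privacy to gain accuracy, and at what rate?*

We answer it up to universal constants. Our contributions are the following.

- We determine the optimal privacy–accuracy curve over all interactive protocols, in high dimension and for small $\delta$. In this range exact private sampling is impossible, even with two clients.
- We show that annealed FA-LD attains the curve. For total variation accuracy $\alpha$, an untrusted server multiplies the curator's $\varepsilon^2$ by $\Theta(N\log(d/\alpha))$. The mixing-time logarithm of Langevin dynamics is thus a cost of the problem itself.
- We introduce a determinant test that detects the bias of every private protocol. Its analysis rests on a dimension-free moment inequality for minors of a Gaussian matrix.
- For smooth record losses, we show that optimal privacy is compatible with few rounds and with partial device participation.

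## 2 Related work

**Federated sampling.** Plassier et al. (2023) sharpened the analysis of FA-LD and added control variates. Liang et al. (2026) reduced the number of rounds to order $d^{1/3}$, up to logarithms, without a privacy guarantee. We know of no earlier lower bound on the privacy cost of high-accuracy federated sampling.

**Private posterior sampling.** The phrase "privacy for free" is due to Wang et al. (2015). Gopi et al. (2022) proved the sharp guarantee for strongly log-concave targets. Chourasia et al. (2021) and Altschuler and Talwar (2022) showed that the privacy loss of noisy gradient methods can stay bounded if the iterates are hidden. An untrusted server sees the iterates.

**Privacy without a trusted server.** Duchi and Rogers (2019) and Lowy and Razaviyayn (2023) proved lower bounds for estimation and optimization. For $s\le1$ our curve has the form of those rates, so the new regime is $s\ge1$. Ullman (2018) proved a lower bound for the discrete exponential mechanism in the non-interactive local model. Kamath et al. (2023) studied the bias of private mean estimation with a curator.

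**Techniques.** McGregor et al. (2010) linked two-party privacy to information cost. Our information bound combines max-information (Rogers et al., 2016) with the record duplication of Steinke and Ullman (2016). The correlation argument follows the pattern of level-$k$ inequalities for protocols (see Girish et al., 2023). One operator bound in Lemma C.1 is a form of Yang's (1962) bound for fermion pairs. Our few-round protocol uses Picard iteration (Shen and Lee, 2019; Anari et al., 2024), the low sensitivity of gradient differences (Murata and Suzuki, 2023), and the entropy decay theorem of Lu (2026).

## 3 Preliminaries

### 3.1 Federated posterior sampling

A *model* consists of a public differentiable loss $l(\theta;x)$, $\theta\in\mathbb R^d$, and public sizes $n_1,\dots,n_N$. Client $c$ holds records $\mathcal S_c=(x_{c,i})_{i\le n_c}$, and $\mathcal S=(\mathcal S_1,\dots,\mathcal S_N)$. Put
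$$\ell^c(\theta)=\sum_i l(\theta;x_{c,i}),\qquad f=\sum_c\ell^c,\qquad p_c=\frac{n_c}{\sum_{c'}n_{c'}},\qquad f^c=\frac{\ell^c}{p_c}.$$
The target is $\pi_{\mathcal S}\propto e^{-f}$, with mode $\theta_*$. A temperature can be absorbed into $l$.

### 3.2 Private protocols

In a *protocol*, the server and clients exchange messages for any number of rounds, using private and public randomness. The *transcript* $\Pi$ contains all messages, the public randomness and the server's randomness. The output is a function of $\Pi$, and its law is $\mu_{\mathcal S}$.

Messages may be bit strings of any length. More generally, they may have densities with respect to data-independent reference measures. Grouping the conditional densities by sender shows that $\Pi$ has a density of the form
$$p(t\mid\mathcal S)=\prod_{c=1}^N q_c(t,\mathcal S_c).\tag{1}$$
Our lower bounds use no other structure.

The protocol is *$(\varepsilon,\delta)$-private* if
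$$\mathbb P_{\mathcal S}(\Pi\in E)\le e^\varepsilon\,\mathbb P_{\mathcal S'}(\Pi\in E)+\delta$$
for every event $E$, whenever $\mathcal S$ and $\mathcal S'$ differ in one record. Throughout, $0<\varepsilon\le1$ and $\Lambda:=\log(1/\delta)\ge1$.

## 4 Private posterior inference via annealed FA-LD

Early iterations only have to locate the posterior. They can run at a high temperature, which costs little privacy.

**Algorithm 1 (Annealed FA-LD).** Fix $\eta,u>0$ and an integer $T$. Let $\theta_0=0$ and $\tau_t=1+ue^{m\eta(T-t)/2}$. For $t=0,\dots,T-1$, client $c$ sends
$$z_t^c=\nabla\ell^c(\theta_t)+\sqrt{2\tau_t/(N\eta)}\,\xi_t^c,$$
where the $\xi^c_t$ are independent standard Gaussian vectors. The server broadcasts $\theta_{t+1}=\theta_t-\eta\sum_c z^c_t$. The output is $\theta_T$.

For balanced data this is FA-LD with one local step, independent noise and temperature $\tau_t$.

## 5 Privacy–accuracy analysis

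### 5.1 Assumptions

We use the assumptions of Deng et al. (2021).

**Assumption 5.1 (Smoothness and strong convexity).** Each $f^c$ is $L$-smooth and $m$-strongly convex. We call such a dataset *admissible* and write $\kappa=L/m$.

**Assumption 5.2 (Bounded sensitivity).** $\|\nabla l(\theta;x)-\nabla l(\theta;x')\|\le\Delta$ for all $\theta,x,x'$.

Our protocols are private on all datasets. Our lower bounds use privacy only between admissible ones. Define the normalized budget and the minimax error by
$$s=\frac{m\varepsilon^2}{N\Delta^2\Lambda},\qquad \mathcal E=\sup_{\text{models}}\ \inf_{\text{private protocols}}\ \sup_{\mathcal S\text{ admissible}}W_2^2(\mu_{\mathcal S},\pi_{\mathcal S}),$$
where the models satisfy Assumption 5.2.

### 5.2 Proof sketch

Split the clients into two teams, whose records encode independent $n\times n$ Gaussian matrices $U$ and $V$. We arrange that the posterior mean is essentially a power series in $U+V$ and its transpose. The term of degree $2k-1$ has relative size $e^{-O(k)}$ and contains the alternating product $U(V^\top U)^{k-1}$. We show that a private protocol misses this term once $k\gg1+s$.

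#### 5.2.1 Bounding information

**Lemma 5.3 (Informal version of Lemma D.1).** With high probability, the transcript reveals $O((1+s)n)$ bits about $U$ and $V$.

Computing the alternating product one matrix–vector multiplication at a time reveals about $kn$ bits. The difficulty is to rule out shortcuts, since the same two matrices occur at every step.

#### 5.2.2 Separating the teams

Let $\wedge^kU$ be the matrix of $k\times k$ minors of $U$. We test the output against
$$\nabla_V\langle\wedge^kU,\wedge^kV\rangle\,e_1.$$
This vector correlates with the alternating product. It is also bilinear in the minors of $U$ and those of $V$, and the teams are independent given $\Pi$. So it suffices to bound what $\Pi$ says about each team's minors.

**Lemma 5.4 (Informal version of Lemma C.1).** For even $p\ge k$, a unit linear combination of the $k\times k$ minors of a Gaussian matrix has $L^p$ norm at most $(16p)^{k/2}$.

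Hypercontractivity gives only $\sqrt{k!}\,p^{k/2}$, and that factorial would swamp the signal.

**Lemma 5.5 (Informal version of Lemmas D.2 and D.3).** For some $\sigma=e^{-O(1+s)}$, a posterior sample has correlation at least $\sigma$ with the test vector. Every private output has correlation at most $\sigma^2/100$.

### 5.3 The optimal trade-off

**Theorem 5.6 (Main result).** Algorithm 1, with suitable parameters, gives
$$\mathcal E\le\frac{d/m}{e^{s/20}-1}.$$
Conversely, there is a universal constant $C$ such that if $N\ge2$, $\kappa\ge2$, $d\ge3N\Lambda$ and $\Lambda\ge C(s+\log(N/\varepsilon))$, then
$$\mathcal E\ge\frac{d/m}{e^{Cs}-1}.$$

The condition on $\Lambda$ says that $\delta$ is polynomially small in $\varepsilon/N$ and in the relative error. Neither bound depends on $\kappa$, on the data heterogeneity or on the distance to the mode.

**Theorem 5.7 (Total variation).** There is a universal constant $C$ with the following property. Let $N\ge2$, $\kappa\ge2$, $0<\alpha\le1/2$, $d\ge(N\Lambda)^2$ and $\Lambda\ge C\log(d/(\varepsilon\alpha))$.

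1. If $s\ge C\log(d/\alpha)$, every model has a private protocol with $\mathrm{TV}(\mu_{\mathcal S},\pi_{\mathcal S})\le\alpha$ on all admissible $\mathcal S$.
2. If $s<C^{-1}\log(d/\alpha)$, some model has no such protocol.

**Comparison with a curator.** By Theorem 4.1 of Gopi et al. (2022), an exact sample satisfies $(\Delta/\sqrt m)$-Gaussian differential privacy on admissible datasets. It is therefore $(\varepsilon,\delta)$-private once $\varepsilon^2\ge4\Delta^2\Lambda/m$. By Theorem 5.7, the federated threshold is
$$\varepsilon^2\asymp\frac{\Delta^2\Lambda}{m}\cdot N\log\frac d\alpha .$$
The ratio is unbounded even for $N=2$ and $\alpha=1/2$.

**Mean predictions.** The error in Theorem 5.6 is witnessed by the expectation of one fixed 1-Lipschitz map. It is a bias, and averaging independent runs does not reduce it.

**Correlated noise and secure aggregation.** Suppose the clients form two coalitions, either of which may collude with the server. Allow private channels, independent secrets shared by subsets of parties, and an ideal summation service. A coalition that learns a sum also learns the other coalition's partial sum. What both coalitions see is then the transcript of a two-client protocol. The lower bounds apply with each coalition as one client, so these tools do not remove the logarithm.

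## 6 Communication guarantees

Algorithm 1 takes small steps and communicates after each. Picard iteration handles many steps per round, but it evaluates each gradient several times, and every evaluation needs its own masking noise. We split the Langevin noise into geometrically decreasing shares, and each share masks one correction. The corrections shrink as fast as the shares, and the shares add up to exactly the noise that the dynamics requires.

**Theorem 6.1.** Suppose in addition that $\nabla l(\cdot;x)-\nabla l(\cdot;x')$ is $\beta$-Lipschitz for all $x,x'$. Fix $\mathcal D\ge\sqrt{d/m}$ and $0<\alpha\le1/2$, and put
$$B=\beta\mathcal D/\Delta,\qquad \Gamma=\log\big(4\kappa(1+B)\sqrt m\,\mathcal D/\alpha\big).$$
There is a universal constant $C$ such that, if $s\ge C\Gamma$, some $(\varepsilon,\delta)$-private protocol uses
$$O\big(\sqrt\kappa\,(1+B)\,\Gamma^3\big)$$
rounds and has total variation error at most $\alpha$ on every admissible dataset with $\|\theta_*\|\le\mathcal D$.

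When $\kappa$, $B$ and $\sqrt m\,\mathcal D$ are polynomial in $d/\alpha$, this is the budget of Theorem 5.7 up to a constant. The lower bound $s\gtrsim\log(1/\alpha)$ persists for models with $B=O(1)$ (Remark D.4). Each message contains polynomially many vectors, and we do not optimize that number.

**Partial device participation.** Each exchange can stay open until every client has answered once. If availability is independent of the data, this changes neither privacy nor the output law. With $S$ uniformly sampled clients per round, it multiplies the expected number of rounds by $O((N/S)\log N)$.

## 7 Conclusion

The privacy–accuracy trade-off observed for FA-LD holds for all protocols, and annealed FA-LD is optimal up to a constant factor in $\varepsilon$. Our lower bounds concern information-theoretic privacy and do not cover $N\log(1/\delta)\gg d$. That regime remains open, as does Theorem 6.1 for record losses that are not individually smooth.

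---

# Supplementary material

**Roadmap.** Section A lists standard facts, and Section B proves the upper bounds. Section C studies Gaussian minors. Section D proves the lower bounds, and Section E proves Theorem 6.1.

## A Preliminaries

For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We write $(n)_k=n!/(n-k)!$. A Gaussian matrix has independent standard normal entries.

**(F1) Concentration.** Let $\theta\in\mathbb R^d$ be $m$-strongly log-concave and let $\psi$ be $b$-Lipschitz. Then $\mathbb E\|\theta-\theta_*\|^2\le d/m$ and $\mathbb P(\psi\ge\mathbb E\psi+t)\le e^{-mt^2/(2b^2)}$. If $m=1$ and $\psi\ge0$, then $\|\psi\|_{L^p}\le\mathbb E\psi+b\sqrt p$ for $p\ge2$. An $n\times n$ Gaussian matrix has $\mathbb E\|G\|\le2\sqrt n$.

**(F2) Integration by parts.** Let $P$ be a multilinear polynomial in standard Gaussians, homogeneous of degree $k$. Then $\mathbb E\langle\nabla\psi,\nabla P\rangle=k\,\mathbb E[\psi P]$ for every polynomial $\psi$.

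**(F3) Polynomial coefficients.** Each coefficient of a polynomial $q$ of degree at most $D$ is at most $3^D\max_{[-1,1]}|q|$ in absolute value. This follows from Cauchy's estimate and Bernstein's bound $|q(z)|\le(1+\sqrt2)^D\max_{[-1,1]}|q|$ for $|z|\le1$.

**(F4) Group privacy.** Along a chain of $g$ substitutions, $(\varepsilon,\delta)$-privacy gives the parameters $(g\varepsilon,\,ge^{g\varepsilon}\delta)$.

**(F5) Likelihood ratios.** Suppose $P(E)\le e^aQ(E)+\delta'$ for all $E$, and let $p,q$ be the densities. Then $P(p>2e^aq)\le2\delta'$. To see this, take $E=\{p>2e^aq\}$.

**(F6) Gaussian composition** (Dong et al., 2022). Consider an adaptive sequence of Gaussian mechanisms whose ratios of sensitivity to standard deviation are at most $\nu_t$. It satisfies $\nu$-Gaussian differential privacy with $\nu^2=\sum_t\nu_t^2$, and hence is $(\nu^2/2+\nu\sqrt{2\Lambda},\delta)$-private. In particular it is $(\varepsilon,\delta)$-private if
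$$\nu^2\le\frac{\varepsilon^2}{4\Lambda}=\frac s4\cdot\frac{N\Delta^2}m.$$

## B Upper bounds

**Privacy.** Step $t$ of Algorithm 1 has $\nu_t^2=N\eta\Delta^2/(2\tau_t)$. Therefore
$$\nu^2\le\frac{N\Delta^2}2\int_0^\infty\frac{dx}{1+ue^{mx/2}}=\frac{N\Delta^2}m\log(1+1/u).\tag{2}$$

**Accuracy.** Durmus et al. (2019) prove the following for $\eta\le1/L$. If the step $\theta\mapsto\theta-\eta\nabla f(\theta)+\sqrt{2\eta}\,\xi$ takes a law $\mu$ with finite second moment to $\mu'$, then
$$2\eta\,\mathrm{KL}(\mu'\|\pi)+W_2^2(\mu',\pi)\le(1-m\eta)W_2^2(\mu,\pi)+2Ld\eta^2.\tag{3}$$
A step of Algorithm 1 is this step plus independent centered noise with covariance $2\eta(\tau_t-1)I$. So $w_t=W_2^2(\mathrm{Law}(\theta_t),\pi)$ satisfies
$$w_{t+1}\le e^{-m\eta}w_t+2Ld\eta^2+2\eta d(\tau_t-1).$$
Summing gives
$$w_T\le e^{-m\eta T}w_0+2\kappa d\eta\, e^{m\eta}+4e^{m\eta}du/m.$$
Assumption 5.2 gives a public bound on $\|\nabla f(0)\|$, and hence on $w_0$. We can therefore choose $\eta$ small and then $T$ large, independently of the data, so that $w_T\le5du/m$.

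Take $u=1/(e^{s/4}-1)$. The protocol is private by (2) and (F6). Since $e^{s/4}-1\ge5(e^{s/20}-1)$, the upper bound of Theorem 5.6 follows.

**Total variation.** Take $u=\alpha^2/(2d)$ instead. Run $\lceil1/(m\eta)\rceil$ further steps at temperature 1 and output a uniformly chosen one of these iterates. By (3) and convexity of KL, the output has
$$\mathrm{KL}\le mw_T/2+Ld\eta\le3du$$
for small $\eta$. Pinsker's inequality gives $\mathrm{TV}\le\alpha$. The extra steps add at most $N\Delta^2/m$ to $\nu^2$, so $s\ge4+4\log(1+2d/\alpha^2)$ suffices. This proves part 1 of Theorem 5.7. ∎

## C Minors of Gaussian matrices

Let $\wedge^k\mathbb R^n$ have the orthonormal basis $e_{\mathcal I}$, indexed by the $k$-subsets of $[n]$. Let $(\wedge^kG)_{\mathcal I\mathcal J}=\det G_{\mathcal I\mathcal J}$ and $\wedge^0G=1$.

Define $\iota_i:\wedge^k\mathbb R^n\to\wedge^{k-1}\mathbb R^n$ by $\iota_ie_{\mathcal I}=(-1)^{a-1}e_{\mathcal I\setminus\{i\}}$ if $i$ is the $a$-th element of $\mathcal I$, and by $\iota_ie_{\mathcal I}=0$ if $i\notin\mathcal I$. Then $\iota(z)=\sum_iz_i\iota_i$ is the interior product with $z$, and
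$$\|\iota(z)\|\le\|z\|,\qquad\sum_i\iota_i^\top\iota_i=kI,\qquad\frac{\partial}{\partial G_{ij}}\langle w,\wedge^kG\rangle=\langle\iota_iw\iota_j^\top,\wedge^{k-1}G\rangle.\tag{4}$$
The first follows by rotating $z$ to a coordinate axis. The second is immediate, and the third is Laplace expansion.

### C.1 Moments

**Lemma C.1.** Let $G$ be an $n\times n$ Gaussian matrix and let $p\ge\max(k,2)$ be even. For every $w$,
$$\|\langle w,\wedge^kG\rangle\|_{L^p}\le(16p)^{k/2}\|w\|_F.$$

*Proof.* Fix $p$ and let $a_k$ be the best constant, so $a_0=1$. Let $\|w\|_F=1$ and $P=\langle w,\wedge^kG\rangle$. By (F2) and Hölder's inequality,
$$k\,\mathbb EP^p=(p-1)\,\mathbb E\big[P^{p-2}\|\nabla P\|_F^2\big]\le p\,\|P\|_{L^p}^{p-2}\,\big\|\|\nabla P\|_F\big\|_{L^p}^2.$$
Hence $\|P\|_{L^p}\le\sqrt{p/k}\,\big\|\|\nabla P\|_F\big\|_{L^p}$.

Define the linear map $\mathcal TX=\sum_{ij}X_{ij}\,\iota_iw\iota_j^\top$. By (4), its Hilbert–Schmidt norm is $k$. If $x_i$ is row $i$ of $X$, then (4) and Cauchy–Schwarz give
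$$\|\mathcal TX\|_F=\Big\|\sum_i\iota_iw\,\iota(x_i)^\top\Big\|_F\le\sum_i\|\iota_iw\|_F\|x_i\|\le\sqrt k\,\|X\|_F.$$

Let $G'$ be an independent Gaussian matrix and $\xi$ a standard normal. Given $G$, the variable $\langle G',\nabla P\rangle=\langle\mathcal TG',\wedge^{k-1}G\rangle$ is centered normal with standard deviation $\|\nabla P\|_F$. Conditioning first on $G$ and then on $G'$, and using (F1), we get
$$\|\xi\|_{L^p}\big\|\|\nabla P\|_F\big\|_{L^p}=\|\langle\mathcal TG',\wedge^{k-1}G\rangle\|_{L^p}\le a_{k-1}\big\|\|\mathcal TG'\|_F\big\|_{L^p}\le a_{k-1}(k+\sqrt{kp}).$$
Since $\|\xi\|_{L^p}\ge\sqrt{p/e}$, it follows that $a_k\le\sqrt e\,(\sqrt k+\sqrt p)\,a_{k-1}\le4\sqrt p\,a_{k-1}$. ∎

### C.2 The test vector

For independent Gaussian matrices $U,V$, put
$$P=\langle\wedge^kU,\wedge^kV\rangle,\qquad\phi=\frac{\sqrt{n/k}}{(n)_k}\,(\nabla_VP)\,e_1,\qquad Z=\frac{U+V}{\sqrt n}.$$
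By (4), every $y\in\mathbb R^n$ satisfies
$$\langle y,\phi\rangle=\frac{\sqrt{n/k}}{(n)_k}\big\langle\iota(y)(\wedge^kU)\iota_1^\top,\ \wedge^{k-1}V\big\rangle.\tag{5}$$

**Lemma C.2.** We have $\mathbb E\|\phi\|^2=1$ and
$$\mathbb E\langle Z(Z^\top Z)^{k-1}e_1,\phi\rangle=(-1)^{k-1}\frac{(n)_k}{\sqrt k\,n^k}.$$

*Proof.* The polynomial $P$ is a signed sum of $(n)_k^2$ distinct squarefree monomials of degree $2k$. By (F2), $\mathbb E\|\nabla_VP\|_F^2=k(n)_k^2$.

Let $X=U+V$. Since $\nabla_V\operatorname{tr}(X^\top X)^k=2kX(X^\top X)^{k-1}$, (F2) also gives
$$\mathbb E\langle X(X^\top X)^{k-1},\nabla_VP\rangle=\tfrac12\,\mathbb E\big[P\operatorname{tr}(X^\top X)^k\big].$$
With $j_{k+1}=j_1$, expand
$$\operatorname{tr}(X^\top X)^k=\sum_{i,j\in[n]^k}\prod_{a=1}^kX_{i_aj_a}X_{i_aj_{a+1}}$$
into monomials in $U$ and $V$. A monomial of degree $2k$ correlates with $P$ only if it occurs in $P$. This requires distinct rows $i_a$, distinct columns $j_a$, and exactly one $U$ and one $V$ in each such row and column. So $U$ and $V$ must alternate around the cycle, which can happen in two ways. The coefficient in $P$ is then the sign $(-1)^{k-1}$ of a $k$-cycle. Thus
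$$\mathbb E\langle X(X^\top X)^{k-1},\nabla_VP\rangle=(-1)^{k-1}(n)_k^2.$$

Finally, let $O$ be orthogonal. Replacing $(U,V)$ by $(UO,VO)$ preserves their law, and it preserves $P$ by Cauchy–Binet. It multiplies both $\nabla_VP$ and $X(X^\top X)^{k-1}$ on the right by $O$. So the first column contributes a fraction $1/n$ of each expectation above. Normalizing gives both claims. ∎

## D Lower bounds

Assume the hypotheses of the lower bound in Theorem 5.6. Rescaling $\theta$ preserves $s$ and $mW_2^2$, so we take $m=2/3$ and $L\ge4/3$.

### D.1 The hard instance

**Cutoff.** Fix a smooth function $\chi$ equal to 1 on $[0,100]$ and to 0 on $[200,\infty)$. For $u,v\in\mathbb R^n$ and an $n\times n$ matrix $A$, let
$$h_A(u,v)=\chi\Big(\frac{\|u\|^2+\|v\|^2}{R^2}\Big)\,u^\top Av.$$
For a universal $C_0\ge1$ and all $n,R$, we have $\|\nabla h_A\|\le C_0R\|A\|$ and $\|\nabla^2h_A\|\le C_0\|A\|$.

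**Parameters.** Define the universal constants
$$\lambda_0=\min\Big\{\frac1{1296},\frac1{27C_0}\Big\},\qquad\omega=\frac{\lambda_0^2}{324},\qquad c_1=(10^{-7}\omega^2)^2.$$
With $\bar s=\max(s,1)$, set
$$k=\lceil97\bar s/c_1\rceil,\qquad\sigma=\omega^k/20,\qquad n=\lceil N\Lambda\rceil,\qquad r=\lfloor d/(2n)\rfloor,\qquad R^2=n/\min(s,1),$$
$$g=\lfloor\Lambda/(4\varepsilon)\rfloor,\qquad J=\lceil R^2/(Ng\Delta)^2\rceil,\qquad I=JN\Lambda,\qquad\zeta=e^{-\Lambda/4}.$$
For $C$ large, the hypothesis $\Lambda\ge C(s+\log(N/\varepsilon))$ implies
$$\Lambda\ge60,\qquad k\le c_1n,\qquad n\le e^{\Lambda/20},\qquad g\le e^{\Lambda/4},\qquad\zeta^{1/4}\le10^{-5}\omega^{2k}.\tag{6}$$
Since $g\ge\Lambda/(8\varepsilon)$,
$$I\le N\Lambda+96R^2s\le97\,n\bar s\le c_1kn.\tag{7}$$
In particular $J\le n^2$. Also $r\ge1$ and $r\ge d/(4n)$.

**Model.** Divide $\theta$ into $r$ blocks $(u_i,v_i)\in\mathbb R^{2n}$ and leftover coordinates. A record is a pair $(i,A)$ with $i\in[r]$ and $\|A\|\le\Delta/(2C_0R)$. Every client has $n_c=rJg$ records, and
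$$l(\theta;(i,A))=\frac1{Nn_c}\Big(\frac12\|\theta\|^2-R\sum_{i'}\langle e_1,v_{i'}\rangle\Big)-h_A(u_i,v_i).$$
Assumption 5.2 holds by the gradient bound on $h_A$.

**Random data.** Form two teams of $N'=\lfloor N/2\rfloor\ge N/3$ clients. A leftover client holds only records with $A=0$. Let $\lambda\in[-\lambda_0,\lambda_0]$, to be chosen in Lemma D.3. The blocks are generated independently as follows.

For block $i$, draw independent Gaussian matrices $\mathbf G=(G_1,\dots,G_J)$ and let $U=J^{-1/2}\sum_jG_j$. Call $\mathbf G$ *regular* if $U$ and all $G_j$ have norm at most $3\sqrt n$. By (F1), this fails with probability at most $(J+1)e^{-n/2}$.

If $\mathbf G$ is regular, then for each $j$, every client of the first team holds $g$ copies of the record
$$\Big(i,\ \frac{\lambda G_j}{N'g\sqrt{Jn}}\Big).$$
Otherwise these positions hold $(i,0)$. The second team is treated in the same way, with an independent tuple $\mathbf H$ and $V=J^{-1/2}\sum_jH_j$.

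These matrices are valid records, because their norms are at most $9\lambda_0/(Ng\sqrt J)\le\Delta/(3C_0R)$. In $f^c=N\ell^c$, the records of block $i$ contribute $-h_A$ with $\|A\|\le9\lambda_0$. Hence $\frac23I\preceq\nabla^2f^c\preceq\frac43I$, and every generated dataset is admissible.

The posterior is a product over the blocks. If both tuples are regular, the potential of their block is
$$\tfrac12\|u\|^2+\tfrac12\|v\|^2-R\langle e_1,v\rangle-h_{\lambda Z}(u,v).\tag{8}$$

### D.2 Bounding information

Fix one block, and fix the Gaussians of all other blocks arbitrarily. By (1), the transcript density has the form $a_t(\mathbf G)\,b_t(\mathbf H)$. So given $\Pi=t$, the tuples are independent. Their densities relative to the prior are $\bar a_t=a_t/\mathbb Ea_t$ and $\bar b_t=b_t/\mathbb Eb_t$.

**Lemma D.1.** For every private protocol, $\mathbb P\big(\bar a_\Pi(\mathbf G)>e^I\text{ or }\bar b_\Pi(\mathbf H)>e^I\big)\le\zeta$.

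*Proof.* Let $\mathbf G,\mathbf G'$ be regular and differ in one entry. Let $\mathcal S,\mathcal S'$ be the resulting datasets, with the same $\mathbf H$. They differ in $g$ records at each client of the first team.

Change the records of just one such client $c$, one record at a time. The intermediate functions $f^c$ are convex combinations of the two endpoints, so the intermediate datasets are admissible. By (6), $ge^{g\varepsilon}\delta\le\sqrt\delta$. Then (F4), (F5) and (1) give
$$\mathbb P_{\mathcal S}\big(q_c(\Pi,\mathcal S_c)>2e^{\Lambda/4}q_c(\Pi,\mathcal S'_c)\big)\le2\sqrt\delta.$$
Take a union bound over the team and multiply the factors in (1). For every event $E$,
$$\mathbb P_{\mathcal S}(\Pi\in E)\le e^{N\Lambda/2}\,\mathbb P_{\mathcal S'}(\Pi\in E)+N\sqrt\delta.\tag{9}$$

Let $p_j$ be the density of $\Pi$ given $G_{\le j}$. Obtain $\mathbf G'$ by resampling $G_j$, and average (9) conditionally on $G_{\le j}$:
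$$\int_Ep_j\le e^{N\Lambda/2}\int_Ep_{j-1}+N\sqrt\delta+\mathbb P(\mathbf G\text{ or }\mathbf G'\text{ is irregular}\mid G_{\le j}).$$
Applying (F5) and averaging over $G_{\le j}$ gives
$$\mathbb P\big(p_j(\Pi)>e^{N\Lambda}p_{j-1}(\Pi)\big)\le2N\sqrt\delta+4(J+1)e^{-n/2}.$$

Now $\bar a_\Pi(\mathbf G)=p_J(\Pi)/p_0(\Pi)$. A union bound over $j$ and over both teams bounds the probability in the lemma by
$$4JN\sqrt\delta+8J(J+1)e^{-n/2}\le20n^4e^{-\Lambda/2}\le\zeta.\qquad∎$$

The last display also shows that both tuples are regular with probability at least $1-\zeta$.

### D.3 Private outputs miss the test vector

**Lemma D.2.** Under the same conditioning, every function $Y$ of $\Pi$ with values in the unit ball of $\mathbb R^n$ satisfies $|\mathbb E\langle Y,\phi\rangle|\le\sigma^2/100$.

*Proof.* The exceptional event of Lemma D.1 contributes at most $\zeta^{1/2}$, by Cauchy–Schwarz.

Let $\tilde a_t=\bar a_t\mathbf 1\{\bar a_t\le e^I\}$, and define $\tilde b_t$ likewise. By (5) and conditional independence, the complementary event contributes, given $\Pi=t$,
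$$\frac{\sqrt{n/k}}{(n)_k}\Big\langle\iota(Y(t))\,\mathbb E[\tilde a_t\wedge^kU]\,\iota_1^\top,\ \mathbb E[\tilde b_t\wedge^{k-1}V]\Big\rangle.\tag{10}$$
Here the expectations are under the prior.

Choose an even $p\in[c_1n,2c_1n]$. Then $p\ge k$ by (6), and $I/p\le k$ by (7). Since $\tilde a_t\le e^I$ and $\mathbb E\tilde a_t\le1$, the $L^{p/(p-1)}$ norm of $\tilde a_t$ is at most $e^{I/p}\le e^k$. Hölder's inequality and Lemma C.1, applied to each unit $w$, give
$$\|\mathbb E[\tilde a_t\wedge^kU]\|_F\le e^k(16p)^{k/2},\qquad\|\mathbb E[\tilde b_t\wedge^{k-1}V]\|_F\le e^k(16p)^{(k-1)/2}.$$
By (4) and $(n)_k\ge(n/2)^k$, the absolute value of (10) is at most
$$(2e^2)^k(32c_1)^{k-1/2}\le(84\sqrt{c_1})^k\le10^{-5}\omega^{2k}.$$
Adding $\zeta^{1/2}$ gives at most $2\cdot10^{-5}\omega^{2k}\le\sigma^2/100$. ∎

### D.4 The posterior sees the test vector

Let $y_i(\theta)$ be the projection of $u_i/(10R)$ onto the unit ball. Let $\phi_i$ be the test vector of block $i$.

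**Lemma D.3.** There is $\lambda\in[-\lambda_0,\lambda_0]$, depending only on $n$ and $k$, such that $\theta\sim\pi_{\mathcal S}$ satisfies $\mathbb E\langle y_i(\theta),\phi_i\rangle\ge\sigma$. The expectation includes the random data.

*Proof.* We omit the index $i$. Define the odd polynomial
$$Q(\lambda)=\sum_{j=0}^{2k-1}\lambda^{2j+1}\,\mathbb E\langle Z(Z^\top Z)^je_1,\phi\rangle.$$
By Lemma C.2, its coefficient of $\lambda^{2k-1}$ has absolute value at least $4^{-k}$. By (F3) and oddness, some $|\lambda|\le\lambda_0$ satisfies
$$Q(\lambda)\ge3^{-4k}4^{-k}\lambda_0^{2k-1}\ge\omega^k.$$
Fix this $\lambda$.

Suppose first that both tuples are regular, so $\|Z\|\le6$. Removing the cutoff from (8) gives a Gaussian law. Its mean has norm at most $1.5R$, and the $u$-part of the mean is
$$\bar u=R\sum_{j\ge0}\lambda^{2j+1}Z(Z^\top Z)^je_1.$$
This Gaussian and the block posterior are both $\frac23$-strongly log-concave. Their potentials agree on the ball of radius $10R$, so they have the same mode and the same conditional law on that ball. By (F1) and $R^2\ge n$, each puts mass at most $e^{-4n}$ outside it. Therefore
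$$\|10R\,\mathbb E_\pi y-\bar u\|\le40Re^{-4n}+3Re^{-2n}\le Re^{-n}.$$
The first term accounts for the total variation distance and the second for clipping the Gaussian. The terms $j\ge2k$ of $\bar u/R$ have total norm at most $(6\lambda_0)^{4k}\le\omega^k/4$.

The irregular event contributes at most $10\zeta^{1/2}$ to $10\,\mathbb E\langle y,\phi\rangle$. By (F1), $\big\|\|Z\|\big\|_{L^q}\le6$ for $2\le q\le n$. Since $16k\le n$, the sum $\sum_{j<2k}\|\lambda Z\|^{2j+1}$ has $L^4$ norm at most 1. By Hölder's inequality, the irregular event contributes at most $\zeta^{1/4}$ to $Q(\lambda)$.

Altogether, using (6),
$$10\,\mathbb E\langle y,\phi\rangle\ge\omega^k-\omega^k/4-e^{-n}-11\zeta^{1/4}\ge\omega^k/2.\qquad∎$$

### D.5 Proof of the lower bound in Theorem 5.6

Let $\Psi_i=\mathbb E_{\pi_{\mathcal S}}y_i-\mathbb E_{\mu_{\mathcal S}}y_i$. The map $\theta\mapsto(10R\,y_i(\theta))_{i\le r}$ is 1-Lipschitz, so
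$$W_2^2(\mu_{\mathcal S},\pi_{\mathcal S})\ge100R^2\sum_i\|\Psi_i\|^2.$$
Lemmas D.2 and D.3 give
$$\mathbb E\langle\Psi_i,\phi_i\rangle\ge0.99\,\sigma.\tag{11}$$
Since $\mathbb E\|\phi_i\|^2=1$, it follows that $\mathbb E\|\Psi_i\|^2\ge0.98\,\sigma^2$. Hence some admissible dataset satisfies
$$\frac md\,W_2^2(\mu_{\mathcal S},\pi_{\mathcal S})\ge\frac{16\,\sigma^2}{\min(s,1)}\ge\frac{e^{-C_1\bar s}}{\min(s,1)}$$
for a universal $C_1$. In both cases $s\le1$ and $s\ge1$, this is at least $1/(e^{Cs}-1)$ once $C\ge e^{C_1}$. ∎

### D.6 Proof of part 2 of Theorem 5.7

We may assume $s\le\log(d/\alpha)$. If the constant of Theorem 5.7 is large enough, the hypotheses of this section then hold. Suppose a private protocol has total variation error at most $\alpha$ on all admissible datasets. Then $\|\Psi_i\|\le2\alpha$, and (11) gives
$$\sigma\le2.03\,\alpha.\tag{12}$$

Let $\psi_i=\langle y_i(\theta),\phi_i\rangle$ and $\bar\psi=r^{-1}\sum_i\psi_i$.

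For a posterior sample, the $\psi_i$ are independent, with means at least $\sigma$ and second moments at most 1. Thus
$$\mathbb P(\bar\psi>\sigma/2)\ge1-4/(r\sigma^2).$$

For the protocol's output, take $i\ne j$ and condition on the Gaussians of all blocks other than $i$. Then $y_i(\theta)\psi_j/\|\phi_j\|$ is a function of $\Pi$ with values in the unit ball. Lemma D.2 gives $|\mathbb E\psi_i\psi_j|\le\sigma^2/100$. So $\mathbb E\bar\psi^2\le1/r+\sigma^2/100$, and
$$\mathbb P(\bar\psi>\sigma/2)\le4/(r\sigma^2)+0.04.$$

The two probabilities differ by at most $\alpha\le1/2$, which forces $r\sigma^2\le18$. Combine this with (12) and $r\ge\sqrt d/8$:
$$\sqrt d/\alpha\le300\,\sigma^{-3}\le e^{C_2\bar s}$$
for a universal $C_2$. Thus $\bar s\ge\log(d/\alpha)/(2C_2)$. For $C$ large the right side exceeds 1, because $d\ge\Lambda^2$. Hence $\bar s=s$, which proves the claim. ∎

**Remark D.4.** If $d\le e^{\Lambda/20}$, we may instead take $n=\lfloor d/2\rfloor$ and $r=1$. Conditions (6) and (7) still hold, so Section D.5 and (12) are unchanged. For $s\ge1$ this model has $\beta\le\Delta/\sqrt n$ and $\|\theta_*\|\le1.5\sqrt n$, so $B=O(1)$.

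## E Optimal privacy in few rounds

Rescale so that $m=1$, $L=\kappa$ and $\mathcal D^2\ge d$. For a large universal $C_3$, set
$$T=K=\lceil C_3\Gamma\rceil,\qquad a=C_3\mathcal D\sqrt{\kappa\Gamma},\qquad 1/h=\big\lceil2\sqrt\kappa+4aB\sqrt K/\mathcal D\big\rceil.$$
Divide $[0,T]$ into windows of length $h$. Divide each window into equal cells of length $\eta\le\alpha/(72\kappa a\sqrt T)$, and write $\underline t$ for the left endpoint of the cell containing $t$.

Choose $\sigma_j\propto2^{-j}$ with $\sum_{j=0}^K\sigma_j^2=1$. Then $4^{-j}/2\le\sigma_j^2\le4^{-j}$.

### E.1 The protocol

Within a window, measure time from its start and let $(x,v)$ be the current state. For a continuous path $M$ with $M_0=0$, the equations $dX=V\,dt$ and $dV=-V\,dt+dM$ have the solution
$$X[M]_t=x+(1-e^{-t})v+\int_0^te^{-(t-z)}M_z\,dz.$$
Hence $\|X[M]-X[M']\|_\infty\le h\|M-M'\|_\infty$ and $\|V\|_\infty\le\|v\|+2\|M\|_\infty$.

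**Algorithm 2.** Start from independent $x\sim\mathcal N(0,I/(2\kappa))$ and $v\sim\mathcal N(0,I)$. In each window, set $M^{-1}=0$ and do the following for $j=0,\dots,K$.

1. The server computes $X^j=X[M^{j-1}]$. If $j\ge1$ and $\beta\sqrt K\,\|X^j-X^{j-1}\|_\infty>2^{-j}\Delta$, it stops and outputs 0. Otherwise it broadcasts $X^j$ on the grid.
2. Client $c$ sends the increment over each cell of
$$-\int_0^t\big[\nabla\ell^c(X^j_{\underline z})-\nabla\ell^c(X^{j-1}_{\underline z})\big]dz+\sigma_j\sqrt{2/N}\,W^{c,j}_t.$$
Here $W^{c,j}$ is a fresh Brownian motion, and the second gradient is omitted when $j=0$.
3. The server sums the messages. The drift is constant on each cell, so it can fill in the summed path with independent Brownian bridges. It adds this path to $M^{j-1}$ to obtain $M^j$.

The trajectory in the window is the solution driven by $M^K$, and its endpoint starts the next window. The output is the position at time $T$.

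The number of rounds is $T(K+1)/h=O(\sqrt\kappa(1+B)\Gamma^3)$.

### E.2 Privacy

Given the past, each message is a Gaussian mechanism. For $j=0$, one record changes the drift by at most $\Delta$. So
$$\nu_0^2\le Nh\Delta^2/(2\sigma_0^2)\le Nh\Delta^2.$$
For $j\ge1$, one record changes the drift by at most $\beta\|X^j-X^{j-1}\|_\infty$. The stopping rule bounds this by $2^{-j}\Delta/\sqrt K$, so $\nu_j^2\le Nh\Delta^2/K$.

The total over all windows is at most $2N\Delta^2T$. By (F6), $s\ge8T$ suffices.

### E.3 Accuracy

**The reference diffusion.** Start
$$dX=V\,dt,\qquad dV=-(\nabla f(X)+V)\,dt+\sqrt2\,dW\tag{13}$$
from the same initial law. Its stationary law is $\bar\pi\propto e^{-\mathcal H}$, where $\mathcal H(x,v)=f(x)-f(\theta_*)+\|v\|^2/2$. The initial density relative to $\bar\pi$ is at most $(2\kappa)^{d/2}e^{\kappa\mathcal D^2}\le e^{2\kappa\mathcal D^2}$, and this bound persists in time.

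Theorem 2.3 of Lu (2026), with friction and log-Sobolev constant both equal to 1, gives
$$\mathrm{KL}(\mathrm{Law}(X_t,V_t)\,\|\,\bar\pi)\le\tfrac{13}{11}\,e^{-t/26}\,\mathrm{KL}(\mathrm{Law}(X_0,V_0)\,\|\,\bar\pi).$$
Its hypotheses hold for smooth 1-strongly convex potentials whose derivatives of each order at least two are bounded. Gaussian mollifications of $f$ are of this kind, and they converge to $f$ uniformly together with their gradients. The estimate passes to $f$ by lower semicontinuity. By Pinsker's inequality, $X_T$ is within $\alpha/4$ of $\pi$ in total variation.

Convexity of $\mathcal H$ gives $\mathbb E_{\bar\pi}e^{\mathcal H/2}\le4^d$. So at any fixed time, the solution of (13) satisfies
$$\mathbb P(\mathcal H>a^2/2)\le e^{2\kappa\mathcal D^2}4^de^{-a^2/4}.$$
For $C_3$ large, this event occurs at the start of some window with probability at most $\alpha/4$.

**The corrections.** Run Algorithm 2 without its stopping rule. The gradient differences telescope:
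$$M^j_t=-\int_0^t\nabla f(X^j_{\underline z})\,dz+\sqrt2\sum_{i\le j}\sigma_iW^i_t,$$
where the $W^i$ are independent standard Brownian motions. All paths are adapted to their joint filtration. In that filtration, $\sum_{i\le K}\sigma_iW^i$ is a standard Brownian motion.

Let $\mathfrak t$ be the first time that a window starts with $\mathcal H>a^2/2$, or that some $\sqrt2\|W^j_t\|$ reaches $a$ within a window. By Doob's inequality, the second event has probability at most $2^{d/2}e^{-a^2/8}$ for each window and each $j$. For $C_3$ large, these probabilities sum to at most $\alpha/4$.

Before $\mathfrak t$, each window starts with $\|v\|\le a$ and $\|\nabla f(x)\|\le\sqrt\kappa\,a$. Let $D_j$ be the supremum of $\|M^j-M^{j-1}\|$ over the part of the window before $\mathfrak t$. Since $\kappa h^2\le1/4$,
$$D_0\le h(\sqrt\kappa\,a+\kappa ha)+a\le2a,\qquad D_j\le\tfrac14D_{j-1}+2^{-j}a.$$
By induction, $D_j\le2^{1-j}a$. Hence $\|X^j-X^{j-1}\|\le2^{2-j}ha$ before $\mathfrak t$. By the choice of $h$, the stopping rule never fires on the event $\{\mathfrak t\ge T\}$.

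**Comparison.** Before $\mathfrak t$ we also have $\|M^K\|\le4a$, so the trajectory $X^{K+1}=X[M^K]$ has speed at most $9a$. It solves (13) with an adapted drift error of norm
$$\|\nabla f(X^K_{\underline t})-\nabla f(X^{K+1}_t)\|\le\kappa a(2^{-K}+9\eta)\le\frac{\alpha}{4\sqrt T}.$$

Continue this trajectory by (13) after time $\mathfrak t$. Girsanov's theorem bounds the KL divergence between the resulting path law and that of (13) by $\alpha^2/64$. Their total variation distance is therefore at most $\alpha/8$. It follows that
$$\mathbb P(\mathfrak t<T)\le\alpha/4+\alpha/4+\alpha/8=5\alpha/8.$$
Outside this event, Algorithm 2 outputs the final position of the continued trajectory. Its total variation error is at most $5\alpha/8+\alpha/8+\alpha/4=\alpha$. This proves Theorem 6.1. ∎
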